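# Long Products of Random Bidiagonal and Permutation Matrices: Rank and Lyapunov Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

- Pan, Luan, Svadlenka, and Zhao proposed the product of random $\pm1$ cyclic bidiagonal matrices and permutation matrices as a cheap multiplier, and stated that it converges to a Gaussian matrix. It does not, and we determine what happens instead.
- The limit depends on the dimension $n$ modulo 4. Almost surely the rank stabilizes at $n-1$ for odd $n$ and at $n-2$ for $n\equiv2\pmod 4$. If 4 divides $n$, the product eventually becomes the *zero matrix*.
- As $n\to\infty$ through non-multiples of 4, the Lyapunov exponent of index $\lceil xn\rceil$ tends to $\frac12\log\frac{4(1-x)}{2-x}$. Long products of subexponential length obey the same law for all $n$.
- The main step is a general theorem: the limits of large dimension and of many factors commute whenever the factors have *exchangeable columns* and satisfy a mild conditioning bound. We assume no rotational invariance, no independence of the entries, and no density.
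- In particular, Newman's formula for the Lyapunov spectrum of randomly rotated matrices remains valid for circulant matrices that are only randomly permuted.

## 1 Introduction

### 1.1 The limit of recursive pre-processing

Let $Z_1$ be the $n\times n$ cyclic down-shift matrix, $n\ge3$. Let $D_t$ be diagonal matrices of random signs and let $P_t$ be random permutation matrices, all uniform and independent. Section 8.10 of [PLSZ16] proposes to pre-process the input of a low-rank approximation algorithm with the multiplier

$$\widehat G_T=\widehat X_1\cdots\widehat X_T,\qquad \widehat X_t=(I+D_tZ_1)P_t. \tag{1.1}$$

Theorem 8.1 of that paper (also [PLSZ17, Theorem 86]) asserts convergence to a Gaussian matrix as $T\to\infty$. Each factor, however, is singular with probability $1/2$. Hence $\widehat G_T$ is singular with probability $1-2^{-T}$, and no scaling of it has a Gaussian limit. This raises a question: *how many directions does the pre-processing keep, and how much does it stretch them?*

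The first part has an arithmetic answer. The final rank is $n-1$, $n-2$, or $0$, according as $n$ is odd, twice an odd number, or divisible by 4 (Theorem 3.1).

The second part has an explicit answer (Theorem 5.4):

$$\frac1T\log\sigma_{\lceil xn\rceil}(\widehat G_T)\longrightarrow\frac12\log\frac{4(1-x)}{2-x},\qquad 0<x<1. \tag{1.2}$$

For $4\nmid n$ this holds as $n,T\to\infty$ at any relative speed. Thus two thirds of the singular values grow exponentially and one third decay exponentially.

If $n\to\infty$ first, then (1.2) is a calculation in free probability. The difficulty lies in the opposite order. After very many steps the most expanded subspaces might align with the coordinate axes, and a random permutation does not put such subspaces in general position.

Theorem 4.1 removes this difficulty for a wide class of products. Suppose that the factors are iid, have exchangeable columns, and have bounded norm and bounded mean square of the logarithms of their singular values. Then a number of factors *independent of $n$* determines all partial sums of the Lyapunov exponents within $\varepsilon n$. A factor can be any fixed well-conditioned matrix, sparse or dense, times a random permutation.

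### 1.2 Related works

Lyapunov exponents of random products go back to Furstenberg and Kesten [FK60]. Newman [N86] computed their limiting distribution for rotationally invariant factors. Kargin [K08], Tucci [T10], and Haagerup and Möller [HM13] obtained the same formula for free variables, which corresponds to letting $n\to\infty$ first. Simultaneous limits were treated in [GS22] for unitarily invariant factors and in [HP21] for Gaussian ones.

Without rotational invariance, the closest results are those of Isopi and Newman [IN92] and of Hanin and Jiang [HJ25]. Both concern dense matrices with iid entries. The latter paper allows any relative speed of $n$ and $T$, but requires a bounded density of the entries, and it points out that atoms can destroy the rank of the product. Cook and Derrida [CD90] studied Lyapunov exponents of sparse matrices by the methods of statistical physics. We know of no published result that determines the limiting Lyapunov spectrum of (1.1), or that interchanges the two limits for a general fixed matrix times random permutations. Unlike [HP21] and [HJ25], we give no explicit rate of convergence.

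Like those two papers, we compare the growth of a fixed subspace with the maximal growth. They do this with small-ball estimates, which rely on densities. We instead adapt an argument of Dekking and Host [DH91] for branching random walks and combine it with volume sampling. Section 3 uses the parity argument of Ducci's number game [CM37]. Appendix A is a variation on the moment method of Au, Cébron, Dahlqvist, Gabriel, and Male [ACDGM21].

### 1.3 Organization of the paper

Section 2 collects definitions and known facts.

In Section 3 we find the final rank of the product (1.1).

In Section 4 we prove the general theorem on exchangeable columns.

In Section 5 we compute the spectra for circulant and bidiagonal multipliers.

In Appendix A we prove that some auxiliary random phases can be removed.

*Some definitions*

- $[m]=\{1,\dots,m\}$, $a_+=\max\{a,0\}$, and logarithms are natural.
- A *frame* is a complex $n\times k$ matrix $U$ with $U^*U=I_k$. Its *leverage scores* $\beta_1,\dots,\beta_n$ are its squared row norms. They sum to $k$.
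- A *monomial matrix* is a diagonal matrix, possibly singular, times a permutation matrix.
- A *phase matrix* is a diagonal matrix whose diagonal entries are independent and uniform on the unit circle.

## 2 Matrix Products: Definitions and Auxiliary Results

### 2.1 Volumes and Lyapunov exponents

We write $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for singular values, and $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms. The submatrices with row set $S$ and with column set $S$ are $A_{S,:}$ and $A_{:,S}$. Put

$$s_k(A)=\sum_{j\le k}\log\sigma_j(A).$$

If $A$ has exactly $k$ columns, then $v(A)=s_k(A)$ is the logarithm of its *volume*. If $B$ has full column rank and a frame $U$ spans its range, then

$$v(AB)=v(AU)+v(B). \tag{2.1}$$

For bounded iid $n\times n$ matrices $X_t$ write

$$G_T=X_1\cdots X_T,\qquad \lambda_j(T)=\frac1T\log\sigma_j(G_T).$$

By the subadditive ergodic theorem [K73], $\lambda_j(T)$ converges almost surely to a constant $\lambda_j(\infty)\in[-\infty,\infty)$, the $j$th *Lyapunov exponent*. Moreover

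$$\sum_{j\le k}\lambda_j(\infty)=\lim_T\frac1T\mathbb E\,s_k(G_T)=\inf_T\frac1T\mathbb E\,s_k(G_T). \tag{2.2}$$

**Definition 2.1.** [Admissible Factors.] Let $\mathcal B_n(L)$ be the set of complex $n\times n$ matrices $B$ such that

$$\|B\|\le1,\qquad \frac1n\sum_j\log^2\sigma_j(B)\le L^2.$$

Random matrices $X_1,X_2,\dots$ are *$L$-admissible* if they are iid, lie in $\mathcal B_n(L)$, and $X_1P$ has the law of $X_1$ for every permutation matrix $P$.

We can always write admissible factors as $X_t=B_tP_t$, with independent uniform permutation matrices $P_t$, and condition on the matrices $B_t$.

### 2.2 Auxiliary results

**Lemma 2.1.** [Inequalities for Singular Values. See [B97].]

(i) If $\operatorname{rank}(A-B)\le r$, then $\sigma_{j+r}(A)\le\sigma_j(B)$.

(ii) $\sum_j(\sigma_j(A)-\sigma_j(B))^2\le\|A-B\|_F^2$.

(iii) $s_k(AB)\le s_k(A)+s_k(B)$ for $n\times n$ matrices, with equality for $k=n$.

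(iv) For a nonsingular triangular matrix $R$, the vector $(\log|r_{jj}|)_j$ is majorized by $(\log\sigma_j(R))_j$.

(v) $\sigma_{j+n-k}(G)\le\sigma_j(GU)\le\sigma_j(G)$ for every $n\times k$ frame $U$.

By (iii), the ordered logarithms of the singular values of a nonsingular product are majorized by the sum of those of its factors. So a product $G$ of $T$ matrices from $\mathcal B_n(L)$ lies in $\mathcal B_n(LT)$. By (v), every $n\times k$ frame $U$ then satisfies

$$\sum_j\log^2\sigma_j(GU)\le nL^2T^2,\qquad -nLT\le v(GU)\le s_k(G)\le0. \tag{2.3}$$

**Lemma 2.2.** [Volume Sampling. See [L03].] For an $n\times k$ frame $U$, the numbers $\nu(S)=|\det U_{S,:}|^2$ form a probability distribution on the $k$-subsets of $[n]$, and $\nu\{i\in S\}=\beta_i$. Condition on any event of positive probability that prescribes some elements and some non-elements of $S$. Then the events $\{i\in S\}$ and $\{j\in S\}$ have nonpositive covariance for all $i\ne j$.

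The next lemma is a form of the classical bound on a coefficient of a polynomial by its Mahler measure.

**Lemma 2.3.** [Random Phases Prevent Cancellation.] Let $G$ be an $n\times n$ matrix, $U$ an $n\times k$ frame, and $\Phi$ a phase matrix. For every $k$-subset $S$,

$$\mathbb E\,v(G\Phi U)\ge v(G_{:,S})+\log|\det U_{S,:}|.$$

*Proof.* The volume of $G\Phi U$ is the norm of the vector of its $k\times k$ minors. By the Cauchy–Binet formula this vector equals

$$\sum_{S'}\Big(\prod_{i\in S'}\phi_i\Big)\det(U_{S',:})\,\mathbf g_{S'},$$

where $\mathbf g_{S'}$ is the vector of minors of $G_{:,S'}$. It is affine in each $\phi_i$. For $\phi$ uniform on the unit circle, subharmonicity and the identity $\|\mathbf a+\phi\mathbf b\|=\|\mathbf b+\bar\phi\mathbf a\|$ give

$$\mathbb E\log\|\mathbf a+\phi\mathbf b\|\ge\max\{\log\|\mathbf a\|,\log\|\mathbf b\|\}.$$

Integrate over $\phi_1,\dots,\phi_n$ in turn, keeping $\mathbf b$ if $i\in S$ and $\mathbf a$ otherwise. ∎

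## 3 The Rank of the Bidiagonal Product

**Lemma 3.1.** [A Single Factor.] Let $D$ be a diagonal matrix of random signs.

(i) The matrix $I+DZ_1$ is singular with probability $1/2$. Changing one sign turns a singular matrix into a nonsingular one and vice versa.

(ii) Its singular values are the numbers $|1-\zeta|$, where $\zeta^n=1$ in the singular case and $\zeta^n=-1$ otherwise. The nonzero ones are at least $2/n$, and their product is $n$ or $2$, respectively.

(iii) In the singular case its kernel is spanned by a uniformly random vector of signs, and its range is the orthogonal complement of that vector.

*Proof.* The matrix $-DZ_1$ is orthogonal and has characteristic polynomial $\zeta^n-(-1)^n\det D$. So $I+DZ_1$ is normal, and (i) and (ii) follow. The kernel equations $z_i=-d_iz_{i-1}$ put the singular choices of $D$ in bijection with the pairs $\pm\mathbf z$ of sign vectors. This gives (iii). ∎

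**Theorem 3.1.** [The Final Rank.] Almost surely, for all sufficiently large $T$, the matrix $\widehat G_T$ has rank

$$r_n=\begin{cases}n-1&\text{if $n$ is odd},\\ n-2&\text{if } n\equiv2\pmod4,\\ 0&\text{if } n\equiv0\pmod4.\end{cases}$$

No product of factors of the form (1.1) has a smaller rank.

*Proof.* Almost surely every finite sequence of possible factors occurs consecutively. So it suffices to show that the least rank of a product is $r_n$.

*Lower bounds.* Modulo 2 a factor equals $(I+Z_1)P$. Its kernel is spanned by the all-ones vector $\mathbf 1$, and its range is the space $\mathcal E\subset\mathbb F_2^n$ of vectors of even weight.

If $n$ is odd, then $\mathbf 1\notin\mathcal E$, and every factor acts bijectively on $\mathcal E$.

Let $n\equiv2\pmod4$. The equation $(I+Z_1)P\mathbf w=\mathbf 1$ forces $P\mathbf w$ to alternate, so $\mathbf w$ has the odd weight $n/2$. Hence every factor acts bijectively on $\mathcal E/\langle\mathbf 1\rangle$.

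In both cases every product has rank at least $r_n$ modulo 2, and therefore over the reals. Rank $n-1$ is attained by one singular factor. For even $n$, rank $n-2$ is attained by $(I+Z_1)(I-Z_1)=I-Z_1^2$.

*The case $4\mid n$.* We claim that every integer vector $\mathbf w$ is annihilated by some product. One factor lets us arrange the entries in any cyclic order and then replace $w_i$ by $w_i\pm w_{i-1}$. Always choose the sign that gives the modulus $\big||w_i|-|w_{i-1}|\big|$. Then $\|\mathbf w\|_\infty$ never increases.

Suppose that $\mathbf w$ has $m$ odd entries, $0<m<n$. For any $j$ with $1\le j\le\min\{m,n-m\}$ we can arrange them in $j$ cyclic runs. The next vector then has $2j$ odd entries.

The choice $j=1$ leads to $m=2$. For even $m<n/2$, the choice $j=m/2+1$ leads to $m+2$. Since $n/2$ is even, we reach $m=n/2$. Then $j=n/2$ leads to $m=n$, and from $m=n$ any step leads to $m=0$.

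Thus we can make all entries even without increasing $\|\mathbf w\|_\infty$. Dividing by 2 and applying induction on $\|\mathbf w\|_\infty$ proves the claim.

Finally, the rank of any nonzero product can be lowered by annihilating one of its nonzero columns. So the least rank is 0. ∎

## 4 Products of Matrices with Exchangeable Columns

### 4.1 Overview

For $L$-admissible factors define

$$\operatorname{gap}(T)=\max_k\ \sup_U\ \mathbb E\big(s_k(G_T)-v(G_TU)\big),$$

where $U$ ranges over the nonrandom $n\times k$ frames. Lemma 2.1(iii), (2.1), (2.3), and independence imply that

$$\operatorname{gap}(T+T')\le\operatorname{gap}(T)+\operatorname{gap}(T'),\qquad 0\le\operatorname{gap}(T)\le nLT. \tag{4.1}$$

**Theorem 4.1.** [The Two Limits Commute.] For all $L,\varepsilon>0$ there are $T_0$ and $n_0$, depending only on $L$ and $\varepsilon$, with the following property. For all $T\ge T_0$, $n\ge n_0$, and all $L$-admissible $n\times n$ factors,

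$$\operatorname{gap}(T)\le\varepsilon nT,$$

and consequently

$$0\le\mathbb E\sum_{j\le k}\lambda_j(T)-\sum_{j\le k}\lambda_j(\infty)\le\varepsilon n\qquad\text{for }k=1,\dots,n. \tag{4.2}$$

**Remark 4.1.** Exchangeability cannot be dropped. For the fixed factor $X=\operatorname{diag}(I_{n/2},\frac12I_{n/2})Z_1$, all Lyapunov exponents equal $-\frac12\log2$. Yet at least $n/2-T$ singular values of $X^T$ equal 1.

**Outline 4.1.** Nearly monomial factors are handled by the law of large numbers. Any other factor turns a random coordinate subspace into a subspace with many leverage scores away from 0 and 1. After we insert random phases, such a subspace lets us choose repeatedly the better of two columns of the remaining product. The resulting gain in log-volume cannot exceed $O(n)$, because an additional factor of norm at most 1 does not increase volumes. Hence the columns are nearly equally good as pivots, and a random set of columns has nearly maximal volume. At the end we remove the phases.

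### 4.2 Nearly monomial factors

Let $\operatorname{mon}(B)=n^{-1/2}\min_M\|B-M\|_F$, where $M$ ranges over the monomial matrices. Note that $\operatorname{mon}(B)\le1$ if $\|B\|\le1$.

**Lemma 4.1.** For $L$-admissible factors,

$$\operatorname{gap}(T)\le2nL\sqrt T+4nTe^{LT}\,\mathbb E\operatorname{mon}(X_1).$$

*Proof.* Write $X_t=B_tP_t$ and condition on the $B_t$. Then $a=\frac1n\log|\det G_T|\ge-LT$ is a constant. Put $f(\sigma)=(\log\sigma-a)_+$. By Lemma 2.1(v),

$$s_k(G_T)-v(G_TU)\le\sum_j|\log\sigma_j(G_T)-a|=2\sum_jf(\sigma_j(G_T)).$$

Take a monomial matrix nearest to $B_t$, and replace the moduli of its $n$ weights by the singular values of $B_t$ in the same order. By Lemma 2.1(ii), the resulting matrix $M_t$ satisfies $\|B_t-M_t\|_F\le2\sqrt n\operatorname{mon}(B_t)$.

Let $M=M_1P_1\cdots M_TP_T$. All factors have norm at most 1, and $f$ has Lipschitz constant at most $e^{LT}$. So Lemma 2.1(ii) gives

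$$\sum_jf(\sigma_j(G_T))\le\sum_jf(\sigma_j(M))+2ne^{LT}\sum_t\operatorname{mon}(B_t).$$

A uniformly chosen singular value of $M$ is distributed as a product of independent, uniformly chosen singular values of $B_1,\dots,B_T$. Its logarithm has mean $a$ and variance at most $TL^2$. Hence $\mathbb E\sum_jf(\sigma_j(M))\le nL\sqrt T$. ∎

### 4.3 Leverage scores of the other factors

**Definition 4.1.** An $n\times k$ frame is *$\delta$-spread* if at most $k-\delta n$ of its leverage scores exceed $1-\delta$.

This property depends only on the range of the frame, and it persists when $\delta$ decreases.

**Lemma 4.2.** For all $L,\gamma>0$ and $0<\eta<1/4$ there is $\delta\in(0,1)$ with the following property. If the factors are $L$-admissible, $\mathbb E\operatorname{mon}(X_1)\ge\gamma$, and $\eta n\le k\le(1-\eta)n$, then the span of the first $k$ columns of $X_1$ is $\delta$-spread with probability at least $\delta$.

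*Proof.* We have $\operatorname{mon}(X_1)\ge\gamma/2$ with probability at least $\gamma/2$. So it suffices to treat $B_{:,S}$, where $S$ is a uniform $k$-subset and $B\in\mathcal B_n(L)$ is fixed with $\operatorname{mon}(B)\ge\gamma/2$. Put $x=k/n$ and

$$w_i(S)=\sum_{j\in S}|b_{ij}|^2,\qquad q_i(S)=\sum_{j,j'\in S,\ j\ne j'}|b_{ij}|^2|b_{ij'}|^2.$$

Write $w_i=w_i([n])\le1$, $q_i=q_i([n])\le1$, and $q=\frac1n\sum_iq_i$.

*Step 1: $q\ge q_0$ for some $q_0=q_0(L,\gamma)>0$.* Form $M$ by keeping only one largest entry in each row of $B$. Since $q_i\ge(w_i-\max_j|b_{ij}|^2)^2$, we have $\|B-M\|_F^2\le n\sqrt q$.

Let $M$ have $z$ zero columns. Erasing at most $z$ of its entries makes it monomial, so

$$\operatorname{mon}(B)^2\le\sqrt q+z/n.$$

If $z>0$, the $z$ smallest singular values of $B$ have sum of squares at most $n\sqrt q$ and product at least $e^{-Ln}$. Thus $(z/n)e^{-2Ln/z}\le\sqrt q$. Hence $\operatorname{mon}(B)\to0$ as $q\to0$, uniformly in $n$, which proves the step.

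*Step 2: many leverage scores are not small.* Since $\|B_{:,S}\|\le1$, the leverage scores of its range satisfy $\beta_i\ge w_i(S)$. Let $\theta>0$ be small. The event $w_i(S)\le\theta$ implies both $w_i(S^c)\ge w_i-\theta$ and $q_i(S^c)\ge q_i-2\theta$. Markov's inequality therefore gives

$$\mathbb P\{\beta_i\le\theta\}\le\frac{1-x}{1-\sqrt\theta}\ \text{ if }w_i\ge\sqrt\theta,\qquad \mathbb P\{\beta_i\le\theta\}\le\frac{(1-x)^2}{1-4\theta/q_0}\ \text{ if }q_i\ge\frac{q_0}2.$$

At least $q_0n/2$ rows have $q_i\ge q_0/2$. By Hadamard's inequality $\prod_iw_i\ge e^{-2Ln}$, so at most $4Ln/\log(1/\theta)$ rows have $w_i<\sqrt\theta$. The expected fraction of scores not exceeding $\theta$ is thus at most

$$1-x-x(1-x)q_0/2+o(1)\qquad\text{as }\theta\to0,$$

uniformly in $n$, $k$, and $B$.

Put $c=\eta q_0/10$, and fix $\theta\le1/2$ so that this bound is at most $1-x-2c$. The number $N\le n$ of scores exceeding $\theta$ then has mean at least $k+2cn$. Hence $N\ge k+cn$ with probability at least $c$.

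*Step 3.* On this event put $\delta=c\theta/2$, and let $K$ scores exceed $1-\delta$. Then

$$k\ge(1-\delta)K+\theta(N-K)\ge(1-\theta)K+\theta k+\delta n,$$

so $K\le k-\delta n$. Finally decrease $\delta$, if necessary, so that $\delta\le c\gamma/2$. ∎

### 4.4 Choosing the better of two columns

Insert independent phase matrices into the product:

$$\Gamma=\Gamma_T=X_1\Phi_1\cdots X_T\Phi_T.$$

Let $y_i(S)$ be the logarithm of the distance from the $i$th column of $\Gamma$ to the range of $\Gamma_{:,S}$. It can only decrease as $S$ grows. Define

$$Y_m=\mathbb E\,y_{m+1}([m]),\qquad \Delta_m=\mathbb E\,\big|y_{m+1}([m])-y_{m+2}([m])\big|,$$

$$V_k=\mathbb E\,v(\Gamma_{:,[k]})=\sum_{m=0}^{k-1}Y_m.$$

The columns of $\Gamma$ are exchangeable. Together with Lemma 2.1(iv), applied to the QR factorization of $\Gamma$, this gives

$$0\ge Y_0\ge\dots\ge Y_{n-1},\qquad \sum_mY_m^2\le nL^2T^2,\qquad |Y_m|\le\frac{nLT}{n-m}. \tag{4.3}$$

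**Lemma 4.3.** [The Gain from Two Choices.] Let $U$ be a nonrandom $n\times k$ frame.

(i) $\mathbb E\,v(\Gamma U)\ge V_k-n$.

(ii) Let $U$ be $\delta$-spread, and let integers $h$ and $p$ satisfy $h\le\delta n$, $k+h<n$, and $1\le p\le\delta h/6$. Then $\mathbb E\,v(\Gamma U)\ge V_k-n+g_k$, where

$$g_k=\frac12\sum_{a=0}^{p-1}\Delta_{k-h+2a}-h\,(Y_{k-h}-Y_{k+h}).$$

*Proof.* Let $P$ be the matrix of an independent uniform permutation $\pi$, and let $\Phi$ be an independent phase matrix. Then $\Gamma P\Phi$ has the law of $\Gamma$. By Lemma 2.3, for any $k$-subset $S$ *depending on $\Gamma$ and $\pi$*,

$$\mathbb E\,v(\Gamma U)\ge\mathbb E\Big(v(\Gamma_{:,\pi(S)})+\frac12\log\nu(S)\Big). \tag{4.4}$$

A fixed set with $\nu(S)\ge2^{-n}$ proves (i).

For (ii) we build $S$ by *accepting* and *rejecting* rows of $U$. The other rows are *free*. The *weight* of a free row is its probability of belonging to $S$ under $\nu$, given the decisions made so far. The free weights sum to the number of rows still to be accepted.

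By Lemma 2.2, an acceptance raises no remaining free weight. A rejection lowers none, and it raises their sum by at most 1.

**Algorithm 4.1.** [Selection of a Row Set.]

*Input:* $U$, $\Gamma$, and $\pi$. The value $\pi(i)$ is *revealed* when row $i$ is selected.

*Output:* The set $S$ of accepted rows.

*Computations:*

1. Repeat $k-h$ times: select and accept a free row of greatest weight.
2. Repeat $p$ times: let $R$ be the set of values revealed so far, and select two free rows with weights in $[h/(4n),\,1-\delta/2]$. Accept the row $i$ with the larger value of $y_{\pi(i)}(R)$, and then reject the other row.
3. Repeat $h-p$ times: select and accept a free row of greatest weight.

Remaining choices and ties are settled by the smallest index.

*Stage 2 is feasible.* After stage 1 all free weights are at most $1-\delta$. Otherwise a remaining row and all $k-h$ accepted rows would have had initial weights above $1-\delta$. This is impossible because $U$ is $\delta$-spread and $h\le\delta n$.

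After $a<p$ rounds of stage 2, the increases of weights total at most $a$. So at most $2a/\delta$ free weights exceed $1-\delta/2$. The free weights sum to $h-a$, and those below $h/(4n)$ contribute at most $h/4$. The weights in the required interval therefore sum to at least

$$3h/4-3a/\delta\ge h/4>1.$$

Hence there are at least two of them.

*The set $S$ is not too unlikely.* The number $\nu(S)$ is the product of the conditional probabilities of the decisions. When $r$ rows remain to be accepted, the greatest weight is at least $r/n$. So stages 1 and 3 contribute at least $k!/n^k\ge e^{-n}$. Stage 2 contributes at least

$$\Big(\frac h{4n}\cdot\frac\delta2\Big)^p\ge\Big(\frac{3p}{4n}\Big)^p\ge e^{-n}.$$

Thus $\frac12\log\nu(S)\ge-n$.

*The expected volume.* Each selected row is determined by $\Gamma$ and the values revealed earlier. Therefore the revealed values form a uniform sequence of $k+p$ distinct indices, independent of $\Gamma$.

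Write $v(\Gamma_{:,\pi(S)})$ as the sum of the log-distances from each accepted column to the span of the earlier accepted columns. We can only decrease the sum by using instead all columns revealed before the current step or round. After this change the expected contributions are as follows.

- Stage 1 contributes $Y_0+\dots+Y_{k-h-1}$.
- Round $a$ of stage 2, for $0\le a<p$, contributes the expected maximum of two exchangeable values. This is $Y_m+\Delta_m/2$ with $m=k-h+2a$.
- Each step of stage 3 contributes some $Y_m$ with $m<k+p$.

The $h$ terms $Y_m$ from stages 2 and 3 are each at least $Y_{k+h}$. The last $h$ terms of $V_k$ are each at most $Y_{k-h}$. So $\mathbb E\,v(\Gamma_{:,\pi(S)})\ge V_k+g_k$, and (4.4) proves (ii). ∎

### 4.5 Random columns have nearly maximal volume

In this subsection $\mathbb E\operatorname{mon}(X_1)\ge\gamma$ and $0<\eta<1/4$, and $\delta$ is given by Lemma 4.2. The letter $C$ denotes constants depending only on $L$, $\gamma$, and $\eta$. We take $T$ large in terms of these three parameters, and then $n$ large in terms of them and $T$.

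**Lemma 4.4.** [The Pivots Are Nearly Equal.]

$$\sum_{\eta n\le m\le(1-2\eta)n}\Delta_m\le Cn\sqrt T.$$

*Proof.* Put $h=\lceil n/\sqrt T\rceil$ and $p=\lfloor\delta h/6\rfloor$. By our choice of $T$ and $n$,

$$h\le\min\{\delta,\ \eta/2,\ 2/\sqrt T\}\,n,\qquad p\ge\delta h/12\ge1.$$

Let $\eta n\le k\le(1-\eta)n$. Following the idea of [DH91], we estimate $V_k'=\mathbb E\,v((\Gamma_{T+1})_{:,[k]})$ by removing a factor from either end.

Removing the leftmost factor, which has norm at most 1, gives $V_k'\le V_k$.

Now let a frame $U$ span the first $k$ columns of the rightmost factor. It is independent of $\Gamma_T$, and it is $\delta$-spread with probability at least $\delta$. By (2.1), (2.3), and both claims of Lemma 4.3,

$$V_k'\ge\mathbb E\,v(\Gamma_TU)-Ln\ge V_k-(L+1)n+\delta\,(g_k)_+.$$

Hence $g_k\le(L+1)n/\delta$.

Sum this inequality over $k$. Every $\Delta_m$ of the lemma appears $p$ times. The sum of the differences $Y_{k-h}-Y_{k+h}$ telescopes, and by (4.3) it is at most $2h\cdot2LT/\eta$. Therefore

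$$\frac p2\sum_{\eta n\le m\le(1-2\eta)n}\Delta_m\le\frac{(L+1)n^2}\delta+\frac{4h^2LT}\eta\le Cn^2.$$

Divide by $p\ge\delta n/(12\sqrt T)$. ∎

**Lemma 4.5.** [The Gap with Random Phases.] For all $k$ and all nonrandom $n\times k$ frames $U$,

$$\mathbb E\big(s_k(\Gamma_T)-v(\Gamma_TU)\big)\le2\sqrt\eta\,LnT+Cn\sqrt T.$$

*Proof.* Put $j=\lfloor\eta n\rfloor$ and $J=\{m:\ \eta n\le m\le k-2\eta n\}$. Fix $m\in J$. Let $\bar y$ be the average of the numbers $y_i([m])$ over $i>m$, and let $\Sigma$ be the sum of their absolute deviations from $\bar y$. Then $\mathbb E\,\bar y=Y_m$ and $\mathbb E\,\Sigma\le n\Delta_m$.

At most $j$ of these numbers exceed $\bar y+\Sigma/j$. So $\Gamma$ differs by a matrix of rank at most $m+j$ from a matrix $E$ whose columns have norms at most $\exp(\bar y+\Sigma/j)$. By Lemma 2.1(i), $\sigma_{m+2j}(\Gamma)\le\sigma_j(E)\le\|E\|_F/\sqrt j$. Consequently

$$\mathbb E\log\sigma_{m+2j}(\Gamma)\le Y_m+\frac nj\Delta_m+\frac12\log\frac nj.$$

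All singular values of $\Gamma$ are at most 1, and $m+2j\le k$. Summing over $J$ and using Lemma 4.4, we obtain

$$\mathbb E\,s_k(\Gamma)\le\sum_{m\in J}Y_m+Cn\sqrt T.$$

The set $J$ omits at most $4\eta n$ of the indices $0,\dots,k-1$. By (4.3) and the Cauchy–Schwarz inequality, $\sum_{m\in J}Y_m\le V_k+2\sqrt\eta\,LnT$. Now apply Lemma 4.3(i). ∎

### 4.6 Proof of Theorem 4.1

Choose an integer $T_1$ with $2L/\sqrt{T_1}\le\varepsilon/4$, and then $\gamma>0$ with $4e^{LT_1}\gamma\le\varepsilon/4$. If $\mathbb E\operatorname{mon}(X_1)\le\gamma$, then Lemma 4.1 gives $\operatorname{gap}(T_1)\le\varepsilon nT_1/2$.

Otherwise choose $\eta$ small and then $T_2$ large, so that the bound of Lemma 4.5 at $T=T_2$ is at most $\varepsilon nT_2/4$. Apply Lemma A.1 to the frames $U$ and $I_n$. It shows that removing the phases from a product of this fixed length changes the estimate by $o(n)$. Thus $\operatorname{gap}(T_2)\le\varepsilon nT_2/2$ for $n\ge n_0(L,\varepsilon)$.

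In either case (4.1) gives

$$\operatorname{gap}(T)\le\varepsilon nT/2+nL\max\{T_1,T_2\}\qquad\text{for all }T.$$

This proves the first claim.

The left inequality in (4.2) follows from (2.2). For the right one, apply (2.1) to $m$ independent blocks of length $T$ and obtain

$$\mathbb E\,s_k(G_{mT})\ge m\big(\mathbb E\,s_k(G_T)-\operatorname{gap}(T)\big).$$

Divide by $mT$ and let $m\to\infty$. ∎

## 5 The Lyapunov Spectra of Circulant and Bidiagonal Multipliers

### 5.1 The known results from free probability

Let $\mu$ be a probability measure on $(0,1]$. For $0<x<1$ let $\rho_\mu(x)$ be the unique positive solution of Newman's equation

$$\int\frac{u}{xu+(1-x)\rho}\,d\mu(u)=1. \tag{5.1}$$

In terms of the $S$-transform, $\rho_\mu(x)=1/S_\mu(-x)$. This function is continuous and nonincreasing. Put

$$F(x)=\frac12\int_0^x\log\rho_\mu(y)\,dy.$$

We write $\mu^{\boxtimes T}$ for the $T$-fold free multiplicative convolution. It is the law of $|b_1\cdots b_T|^2$ for $*$-free elements $b_t$ of a tracial space such that each $|b_t|^2$ has law $\mu$.

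**Theorem 5.1.** (See [T10] and [HM13, Theorem 2].) As $T\to\infty$, the image of $\mu^{\boxtimes T}$ under $u\mapsto u^{1/T}$ converges weakly to the law of $\rho_\mu(x)$ for $x$ uniform in $(0,1)$.

**Theorem 5.2.** (A special case of [ACDGM21, Theorem 1.2].) Let $A_1,\dots,A_T$ be independent random $n\times n$ matrices of uniformly bounded norm. Let the law of each be invariant under conjugation by permutation matrices. Fix indices $t_1,\dots,t_m$ with $t_i\ne t_{i+1}$. Let $W_i$ be a fixed word in $A_{t_i}$ and $A_{t_i}^*$, with its diagonal replaced by zeros. Then $\frac1n\operatorname{tr}(W_1\cdots W_m)\to0$ in probability as $n\to\infty$.

### 5.2 Randomly permuted circulant multipliers

Call a matrix $B$ *homogeneous* if every word in $B$ and $B^*$ has a constant diagonal. Examples are all circulant matrices and, more generally, the $f$-circulant matrices of [PLSZ16] with $|f|=1$.

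**Theorem 5.3.** [Newman's Law without Rotations.] Let $X_t=B_t\Pi_t$, where all the matrices on the right are independent and satisfy the following conditions.

- The $\Pi_t$ are all uniform permutation matrices, or all uniform signed permutation matrices.
- The $B_t$ are identically distributed (for example, fixed) homogeneous matrices in $\mathcal B_n(L)$.
- The squared singular values of $B_t$ are nonrandom, and their empirical law tends weakly to $\mu$ as $n\to\infty$.

Let $T=T(n)\to\infty$, where $T=\infty$ is allowed. Then for every $x\in(0,1)$,

$$\lambda_{\lceil xn\rceil}(T)\to\frac12\log\rho_\mu(x)\qquad\text{in probability}.$$

We prove the theorem together with an extension to singular factors.

**Lemma 5.1.** Under the assumptions of Theorem 5.3, let $k/n\to x\in(0,1)$. For fixed $\tau$, the variable $s_k(G_\tau)/(n\tau)$ converges in mean to a constant $F_\tau(x)$. Moreover $F_\tau(x)\to F(x)$ as $\tau\to\infty$.

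*Proof.* Condition on the $B_t$. It suffices to treat arbitrary deterministic sequences of them. By passing to subsequences we may assume that the normalized trace of every word in $B_t$ and $B_t^*$ converges.

Add an independent copy $\Pi_0$ of $\Pi_1$, and put $Q_t=\Pi_0\cdots\Pi_{t-1}$. The matrices $Q_t$ are independent and uniform, and

$$\Pi_0G_\tau=A_1\cdots A_\tau Q_{\tau+1}\qquad\text{for }A_t=Q_tB_tQ_t^*.$$

By homogeneity, erasing the diagonal of a word in $A_t$ and $A_t^*$ amounts to subtracting its normalized trace. So Theorem 5.2 says that the $A_t$ are asymptotically $*$-free in probability. The empirical law of the squared singular values of $G_\tau$ therefore tends to $\mu^{\boxtimes\tau}$ in probability.

By (2.3), the empirical law of the numbers $\lambda_j(\tau)$ has second moment at most $L^2$. Under such a bound no mass escapes to $-\infty$, and weak convergence implies convergence of the quantile functions in $L^1(0,1)$. Apply this first as $n\to\infty$ and then, by Theorem 5.1, as $\tau\to\infty$. The first convergence holds in mean because $|s_k(G_\tau)|\le nL\tau$. ∎

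Now let $(X_t,X_t')$ be iid pairs such that the $X_t'$ satisfy the assumptions of Theorem 5.3, while

$$\|X_t\|\le1,\qquad \operatorname{rank}(X_t-X_t')\le1.$$

Let $T=T(n)\to\infty$ be finite, and let $k=\lceil xn\rceil$. Start with a $k$-dimensional subspace $\mathcal U_{2T}$ that is independent of the first $2T$ pairs, and put $\mathcal U_{t-1}=X_t\mathcal U_t$. If the dimension drops, restore it by a fixed rule. Let a frame $U_t$ span $\mathcal U_t$, and define the *loss*

$$\omega_t=-\log\sigma_k(X_tU_t)\in[0,\infty].$$

**Lemma 5.2.** [Perturbations of Rank One.] Suppose that $X_t=X_t'$ for all $t$, or that for every $x\in(0,1)$ some choice of $\mathcal U_{2T}$ gives

$$\frac1{nT}\sum_{t\le2T}\omega_t\to0\qquad\text{in probability}. \tag{5.2}$$

Then the product $G_T=X_1\cdots X_T$ satisfies $\lambda_{\lceil xn\rceil}(T)\to\frac12\log\rho_\mu(x)$ in probability for every $x\in(0,1)$.

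*Proof.* Fix $\varepsilon>0$, and then $\tau\ge T_0(L,\varepsilon)$ with $|F_\tau(x)-F(x)|\le\varepsilon$. Let $m=\lceil T/\tau\rceil$. For $b\le m$, let $W_b$ and $W_b'$ be the products of the $b$th block of $\tau$ factors $X_t$ and $X_t'$, respectively. They differ by a matrix of rank at most $\tau$.

By Lemma 2.1(i) and (iii),

$$s_k(G_T)\le\sum_{b<m}s_k(W_b)\le\sum_{b<m}s_{k-\tau}(W_b').$$

By Lemma 5.1 the last sum, divided by $nT$, tends in mean to $F_\tau(x)$.

In the other direction, (2.1) gives

$$s_k(G_T)\ge s_k(G_{m\tau})\ge\sum_{b\le m}v(W_bU_{b\tau})\ge\sum_{b\le m}v(W_b'U_{b\tau})-\tau\sum_{t\le2T}\omega_t.$$

In the last step we bounded the $k-\tau$ largest singular values of $W_bU_{b\tau}$ by Lemma 2.1(i), and the other $\tau$ by the losses in the block. The final term is not needed if $X_t=X_t'$.

The frame $U_{b\tau}$ is independent of $W_b'$. By Theorem 4.1, the nonnegative variables $s_k(W_b')-v(W_b'U_{b\tau})$ have means at most $\varepsilon n\tau$. So their sum is at most $\sqrt\varepsilon\,nm\tau$ with probability at least $1-\sqrt\varepsilon$.

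Apply Lemma 5.1 again and let $\varepsilon\to0$. We obtain

$$\frac1n\sum_{j\le k}\lambda_j(T)\to F(x)\qquad\text{in probability, for every }x\in(0,1).$$

Since $\lambda_j(T)$ is nonincreasing in $j$ and $F'$ is continuous, the lemma follows. ∎

*Proof of Theorem 5.3.* For finite $T$ apply Lemma 5.2 with $X_t=X_t'$. For $T=\infty$, choose a finite $T(n)\ge n$ so large that $\lambda_{\lceil xn\rceil}(T(n))$ is within $1/n$ of its limit with probability at least $1-1/n$. Then apply the finite case. ∎

**Remark 5.1.** Homogeneity cannot be dropped in Theorem 5.3. For a diagonal matrix $B$ all Lyapunov exponents of the product of the factors $BP_t$ coincide, whatever $\mu$ is. Theorem 4.1 needs no such assumption.

### 5.3 The bidiagonal product

**Theorem 5.4.** [The Spectrum of the Product (1.1).] Write $\widehat\lambda_j(T)=\frac1T\log\sigma_j(\widehat G_T)$. Let $n\to\infty$ and $T=T(n)\to\infty$. Assume that either

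(a) $n$ is never divisible by 4, in which case $T=\infty$ is allowed, or

(b) $\log T=o(n)$.

Then for every $x\in(0,1)$,

$$\widehat\lambda_{\lceil xn\rceil}(T)\to\frac12\log\frac{4(1-x)}{2-x}\qquad\text{in probability}.$$

If 4 divides $n$, then $\widehat\lambda_j(\infty)=-\infty$ for all $j$.

*Proof.* The last claim follows from Theorem 3.1. In case (a), $\widehat G_T$ is an integer matrix of rank at least $r_n$, so $s_j(\widehat G_T)\ge0$ for $j\le r_n$. The first $r_n$ Lyapunov exponents are thus finite. The case $T=\infty$ therefore reduces to finite $T$, as in the preceding proof.

*The comparison factors.* Put $X_t=\widehat X_t/2$. Obtain $X_t'=B_tP_t$ from $X_t$ by changing the corner sign of the bidiagonal matrix whenever that matrix is singular. Then $\operatorname{rank}(X_t-X_t')\le1$.

The matrix $B_t=(I+DZ_1)/2$ is homogeneous, since every power of the orthogonal matrix $DZ_1$ either has a zero diagonal or equals $\pm I$. By Lemma 3.1 its singular values are $\sin\frac{(2j-1)\pi}{2n}$ for $j\in[n]$. The $j$th smallest of them is at least $j/(2n)$, so $B_t\in\mathcal B_n(2)$.

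The limit $\mu$ is the law of the squared sine of a uniform angle. It satisfies

$$\int\frac{d\mu(u)}{a+u}=\frac1{\sqrt{a(a+1)}}\qquad\text{for }a>0.$$

With $a=(1-x)\rho/x$, equation (5.1) becomes $\sqrt{a/(a+1)}=1-x$. Hence $\rho_\mu(x)=(1-x)/(2-x)$. Restoring the factor 2 gives the stated limit. It remains to verify (5.2), for which we use real subspaces.

*Case (a).* Write $r=r_n$. Let $J_t$ be the least $j$ such that $X_{t+1}\cdots X_{t+j}$ has rank $r$.

For odd $n$ one singular factor suffices, so $\mathbb EJ_t=2$. For even $n$ it suffices that two consecutive factors be singular and that the kernel of the first lie in the range of the second. By Lemma 3.1(iii) this has probability

$$\frac14\binom n{n/2}2^{-n}\ge\frac1{4\sqrt{2n}}.$$

In both cases $\mathbb EJ_t\le12\sqrt n$.

Let $W=X_{t+1}\cdots X_{t+J_t}$, and let $\mathcal R_t$ be its range. By Theorem 3.1 further factors on the right do not change this range. Hence $X_t\mathcal R_t=\mathcal R_{t-1}$, and both spaces have dimension $r$. Choose $\mathcal U_{2T}\subseteq\mathcal R_{2T}$ as a function of the factors with indices above $2T$. Then $\mathcal U_t\subseteq\mathcal R_t$ for all $t\le2T$.

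The matrices $W$ and $X_tW$ have the same kernel, and $\|W\|\le1$. A unit vector $\mathbf u\in\mathcal R_t$ equals $W\mathbf y$ for some $\mathbf y$ orthogonal to this kernel with $\|\mathbf y\|\ge1$. Therefore $\|X_t\mathbf u\|\ge\sigma_r(X_tW)$.

The matrix $K=2^{J_t+1}X_tW$ has integer entries and rank $r$, so $s_r(K)\ge0$. By Lemma 3.1(ii), every factor (1.1) satisfies $s_{r-1}(\widehat X_i)\le3\log n$. Thus

$$\log\sigma_r(K)\ge-s_{r-1}(K)\ge-3(J_t+1)\log n.$$

It follows that $\omega_t\le(J_t+1)\log(2n^3)$. Hence $\mathbb E\,\omega_t=O(\sqrt n\log n)=o(n)$, which proves (5.2).

*Case (b).* We use a quantitative form of an observation of Odlyzko [O88]: for $k<n$, at most $2^k$ sign vectors lie at distance less than $1/n$ from a given $k$-dimensional subspace.

To see this, let a frame $U$ span the subspace, and let $S$ maximize $|\det U_{S,:}|$. By Cramer's rule, all entries of $U(U_{S,:})^{-1}$ have moduli at most 1. If two such sign vectors agree on $S$, their projections onto the subspace differ by less than $2/n$ in each coordinate of $S$, and so by less than $2k/n$ in every coordinate. The sign vectors themselves then differ by less than $2(k+1)/n\le2$ in every coordinate, so they are equal.

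Take any fixed $\mathcal U_{2T}$. The subspace $\mathcal U_t$ is independent of $X_t$. By Lemma 3.1(iii), with probability at least $1-2^{k-n}$ either $X_t$ is nonsingular or the sign vector spanning its kernel is at distance at least $1/n$ from $\mathcal U_t$.

On this event every unit vector of $\mathcal U_t$ is at distance at least $n^{-3/2}$ from the kernel of $X_t$. The nonzero singular values of $X_t$ are at least $1/n$, so $\omega_t\le\frac52\log n$. This holds for all $t\le2T$ with probability at least $1-2T\cdot2^{k-n}\to1$, which proves (5.2). ∎

**Remark 5.2.** [The Collapse Is Slow.] The argument for case (b) gives $\mathbb P\{\operatorname{rank}\widehat G_T<k\}\le T2^{k-n}$ for $k<n$. In particular $\mathbb P\{\widehat G_T=O\}\le T2^{1-n}$. For $n=1024$, the dimension tested in [PLSZ16], the product (1.1) vanishes almost surely, but no feasible experiment would see this happen.

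**Remark 5.3.** [Numerical Rank.] Under the assumptions of Theorem 5.4, for every fixed $\xi>0$ the fraction of singular values of $\widehat G_T$ exceeding $\xi\|\widehat G_T\|$ tends to 0 in probability. Indeed, the limit (1.2) is strictly decreasing in $x$. Thus a long product has low numerical rank well before it loses much of its exact rank.

**Remark 5.4.** [Noncyclic Factors and Their Inverses.] The paper [PLSZ16] also uses the matrices $I+DZ_0$, where $Z_0$ is the down-shift without the corner entry, and their inverses. A factor $(I+D_tZ_0)P_t/2$ differs from $X_t'$ in one entry, and its losses are at most $\log(2n)$. By Lemma 5.2, the law (1.2) holds for the product of the factors $(I+D_tZ_0)P_t$ whenever $n,T\to\infty$, with no arithmetic restriction. Inverting the product shows that the limit for the factors $(I+D_tZ_0)^{-1}P_t$ is $\frac12\log\frac{1+x}{4x}$.

## Appendix

## A Removal of the Random Phases

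**Lemma A.1.** Fix $L$ and $T$. As $n\to\infty$,

$$\mathbb E\sum_{j\le k}\big|\log\sigma_j(G_TU)-\log\sigma_j(\Gamma_TU)\big|=o(n),$$

uniformly over the $L$-admissible factors, over $k$, and over the nonrandom $n\times k$ frames $U$.

We need a bound of Mingo and Speicher [MS12]. Attach an $n\times n$ matrix of norm at most 1 to each edge of a finite directed multigraph. Label the vertices by elements of $[n]$, multiply the corresponding matrix entries over all edges, and sum over all labelings.

Their theorem bounds the modulus of this sum by $n^r$, where $r$ is a sum over the connected components, with directions ignored. A component without bridges contributes 1. Any other component contributes half the number of leaves in the tree of its two-edge-connected pieces.

A leaf piece meets exactly one bridge, so it contains a vertex of odd degree. If $\operatorname{odd}(C)$ counts such vertices in a component $C$, then

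$$r\le\frac12\sum_C\max\{2,\operatorname{odd}(C)\}. \tag{A.1}$$

Identifying two vertices does not increase the right-hand side. By Möbius inversion, the sum over *injective* labelings obeys the bound with this exponent, up to a factor depending only on the graph.

*Proof of Lemma A.1.* Write $X_t=B_tP_t$ and condition on the $B_t$.

*Step 1: moments.* We claim that for fixed $m$ the expected sums of the $2m$th powers of the singular values of $G_TU$ and $\Gamma_TU$ differ by $O(1)$. Insert the phase matrices one at a time, conditioning on all the other factors. It suffices to compare $\mathbb E\operatorname{tr}(\Theta^*A\Theta H)^m$ for $\Theta=P$ and for $\Theta=P\Phi$, where $A$ and $H$ are fixed matrices of norm at most 1.

For $\Theta=P\Phi$ the trace equals

$$\sum_{i_1,j_1,\dots,i_m,j_m}\ \prod_{l=1}^m\bar\phi_{i_l}\phi_{j_l}\,A_{\pi(i_l),\pi(j_l)}\,H_{j_l,i_{l+1}},\qquad i_{m+1}=i_1.$$

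Group the terms by the partition of the $2m$ positions into classes of equal indices. Call a class *balanced* if it has equally many $i$-positions and $j$-positions. If all classes are balanced, the phases cancel. Otherwise the expectation with phases is zero. So we must show that a partition with an unbalanced class contributes $O(1)$ when $\Theta=P$.

Let there be $w$ classes. The entries of $A$ and of $H$ define two multigraphs on the classes. In both, the degree of a class is its size. The contribution is the product of their two injective sums, divided by $n(n-1)\cdots(n-w+1)$.

Form a bipartite multigraph $\mathcal K$ whose nodes are the components of these two multigraphs. Each class gives one edge, joining the two components that contain it. The degrees in $\mathcal K$ sum to $2w$. By (A.1) the contribution is $O(n^\alpha)$, where

$$\alpha=\frac12\sum_{C}\big(\max\{2,\operatorname{odd}(C)\}-\deg_{\mathcal K}C\big).$$

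The cyclic sequence of positions traces a closed walk through all edges of $\mathcal K$. It crosses from the $H$-side to the $A$-side at each $i$-position, and back at each $j$-position. So $\mathcal K$ is connected, and each of its bridges is a balanced class, in particular a class of even size. Since some class is unbalanced, $\mathcal K$ is not a tree.

Repeatedly delete a node of degree 1 together with its edge. Only bridges are deleted, so every deleted node has $\operatorname{odd}(C)=0$. A deletion removes a term $1/2$ from $\alpha$ and adds $1/2$ to the term of the neighbor, so $\alpha$ does not change. At the end every node has degree at least 2 and retains all its classes of odd size. Hence $\alpha\le0$, as claimed.

*Step 2: counting functions.* Let $N(u)$ and $N'(u)$ count the singular values of $G_TU$ and $\Gamma_TU$ that do not exceed $u$. The 1-Lipschitz functions on $[0,1]$ that vanish at 0 can be approximated within any given error by even polynomials of bounded degree and bounded coefficients. So Step 1 implies that

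$$\int_0^1|\mathbb EN(u)-\mathbb EN'(u)|\,du=o(n).$$

Composing one permutation with a transposition, or changing one phase, changes the product by a matrix of rank at most 1. This changes each counting function by at most 1. Revealing the values of the permutations and the phases one by one thus gives martingales with at most $2nT$ increments, each bounded by 1. Hence $N(u)$ and $N'(u)$ have variances at most $2nT$, and

$$\mathbb E\int_0^1|N(u)-N'(u)|\,du=o(n).$$

*Step 3: logarithms.* The sum in the lemma equals $\int_0^1|N(u)-N'(u)|\,du/u$. For fixed $\ell$, the integral over $[e^{-\ell},1]$ has mean $o(n)$ by Step 2. By (2.3), both counting functions are at most $nL^2T^2/\log^2u$. So the integral over $(0,e^{-\ell})$ is at most $nL^2T^2/\ell$. Let $n\to\infty$ and then $\ell\to\infty$. ∎
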